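# A Phase Transition for Learning Path Queries on Graph Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user can specify a path query by labeling nodes of a graph database as positive or negative. We study whether an efficient algorithm can succeed with few labels on a *typical* database, namely a sparse random graph with $N$ nodes and arbitrary symbol frequencies. Let $C$ be its average out-degree and $c$ the average out-degree of its rarest symbol.

If $C<1$ or $c>1$, then $\mathrm{poly}(1/\epsilon)$ labels suffice to learn every path query, whatever its size, with error $\epsilon$ in polynomial time. The same holds on scale-free graphs with exponent between 2 and 3. If $c<1<C$, finding the exact answer of an arbitrary query takes $N^{1-o(1)}$ labels. Moreover, assuming local pseudorandom generators, every polynomial-time strategy then needs $N^{1/3-\theta}$ interactions even to approximate queries of size $N^\theta$, for every small $\theta>0$. Under that assumption, this determines when efficient learning with few labels is possible on these random graphs, for all $c\ne1$ and $C\ne1$.

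## 1. INTRODUCTION

Consider a bibliographic graph whose edges carry symbols such as *cites*, *extends*, and *dataset*. A user who wants the papers that build, directly or not, on a published dataset has in mind the path query

$$(cites+extends)^*\cdot dataset.$$

She may be unable to write this expression, although she can tell whether a given paper belongs to its answer.

Bonifati, Ciucanu, and Lemay [6] proposed to learn the query from such labels. They proved that checking the consistency of a sample is PSPACE-complete, and gave a learning guarantee on a graph constructed for the goal query. Their experiments suggested much more. On real and randomly generated graphs, paths of length at most four and labels on about 1% of the nodes were usually enough.

Neither kind of theorem addresses this observation, because a user's database is designed neither to help the learner nor to defeat it. The question behind their work therefore remains: *on a typical database, can an efficient algorithm learn every path query from few labels?*

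We answer it for sparse random graphs in which each symbol $a$ has its own average out-degree $c_a$. The answer depends only on

$$c=\min_a c_a\qquad\text{and}\qquad C=\sum_a c_a .$$

Our contributions are the following:

- **When $C<1$ or $c>1$, learning is easy.** The graph contains $\mathrm{poly}(1/\epsilon)$ nodes whose labels determine every path query up to error $\epsilon$. The bound depends on the size of neither the graph nor the query, and paths of length $O(\log(1/\epsilon))$ suffice. A second round finds the exact answer with $N^{1-\Omega(1)}$ labels. The approximate guarantee also holds on scale-free graphs with exponent in $(2,3)$, for all symbol frequencies (Theorem 3.5).
- **When $c<1<C$, exact answers need $N^{1-o(1)}$ labels** if the size of the goal is unrestricted. This bound is unconditional (Theorem 4.3).
- **When $c<1<C$, small queries are computationally hard.** Assuming local pseudorandom generators, goals of size $N^\theta$ force every polynomial-time strategy to use $N^{1/3-\theta}$ interactions or to misclassify a constant fraction of the nodes. With unlimited time, $O(N^\theta\log N)$ labels would do. Under a stronger assumption, the hard goals have polylogarithmic size. The bound survives if the user also validates walks of the database and corrects proposed answers (Theorem 4.8, Corollary 4.9).

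Thus, as edges are added, learning is easy, then hard, then easy again. With three edges per node and at least three symbols of Zipf frequencies $1,\frac12,\frac13,\dots$, a homogeneous random graph is in the hard phase. A scale-free graph with exponent in $(2,3)$ and the same frequencies is easy.

The difficulty in the lower bound is that we cannot design the graph. Its walks overlap heavily, and the learner sees all of them and chooses its examples. We show that a short regular expression can filter a random graph down to disjoint walks that carry independent random words, while keeping a constant fraction of all nodes dependent on them.

**Organization.** Section 2 fixes the model. Section 3 gives the learning algorithm, which needs only a fixed sample. Section 4 proves the lower bounds against interactive strategies. Section 5 lists what remains open. Four auxiliary lemmas are proved in the appendix.

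### Related work

Fitting graph queries to examples has been studied in the worst case for path queries [6], conjunctive regular path queries [3], and recursive shapes [12]. Automata [1] and conjunctive queries [18] are efficiently learnable with membership and equivalence queries, but those algorithms invent their own examples. Here, as in [6], examples come from the database.

Kearns and Valiant [13] proved cryptographic hardness of learning automata from specially encoded words, which one can store in a specially built graph. The closest result to our lower bound is that of Daniely and Vardi [8]. They used Goldreich's generator [11] to prove hardness from independent uniform words. We borrow their assumption and their idea of evaluating the generator with an automaton. Our contribution is to transfer hardness to an interactive learner on one random graph.

Average-case analyses of automata learning often randomize the target [9]. We randomize the database and leave the target arbitrary. With equal densities, our graphs are a Poisson version of the random automata of Tabakov and Vardi [17]. Rigorous work on related models concerns determinization [2, 7]. Phase transitions in relational learning have been observed experimentally [10]. Our probabilistic tools, namely sprinkling and the first and second moment methods, are standard.

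## 2. GRAPH DATABASES AND QUERIES

**Graphs and paths.** Fix an ordered alphabet $\Sigma$ with $|\Sigma|\ge2$. A *graph* $G$ has nodes $1,\dots,N$ and directed edges, each carrying a symbol of $\Sigma$. Loops and parallel edges are allowed. A walk is *simple* if it repeats no node. As in [6], the *paths* of a node are the words spelled by the walks that start there.

**Path queries.** A *query* $q$ is a regular language. Its answer $q(G)$ is the set of nodes that have a path in $q$. Its *size* is the number of states of its minimal DFA.

**Strategies.** A *strategy* is a randomized algorithm that reads all of $G$, adaptively asks whether nodes belong to $q(G)$, and returns a set $A$ of nodes. Each reply is a *label*. The *error* is $|A\,\triangle\, q(G)|/N$.

**Random databases.** Fix positive rational densities $(c_a)_{a\in\Sigma}$, with minimum $c$ and sum $C$. The numbers of $a$-edges from $u$ to $v$ are independent Poisson variables. We consider two models.

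- In the *homogeneous* model the mean is $c_a/N$. Equivalently, we first draw the edges and then give each one the symbol $a$ independently with probability $c_a/C$.
- In the *scale-free* model [16] the mean is $c_aw_uw_v/N$, where $w_u=(N/u)^{1/(\tau-1)}$ and $2<\tau<3$.

**Definition 2.1** *Path queries are* learnable with few labels *on a model if some strategy, given $G$, $n$, and $\epsilon$, runs in time $\mathrm{poly}(|G|,n,1/\epsilon)$, asks for $\mathrm{poly}(n,1/\epsilon,\log N)$ labels, and has expected error at most $\epsilon$ for every goal of size at most $n$.*

**Probabilistic tools.** We write *whp* for "with probability $1-O(N^{-\delta})$ for some $\delta>0$", and $\tilde O$ hides powers of $\log N$. We use four standard facts.

1. *Splitting.* Writing every mean as a sum of two means writes $G$ as a union of two independent random graphs.
2. *Mecke's formula* [14]. The expected number of sequences of distinct edges with a given property is a sum over their possible endpoints and symbols. Each term is the product of the means, times the probability that the property holds once these edges are added to an independent copy of $G$.
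3. *McDiarmid's inequality* [15]. Suppose a function of independent variables changes by at most $r_i$ with the $i$-th variable. Then each one-sided deviation of size $s$ from its mean has probability at most $\exp(-2s^2/\sum r_i^2)$.
4. *Neighborhoods.* Fix $\xi>0$ in the homogeneous model. If $C>1$, then whp every node is reachable within $r$ steps from at most $N^\xi C^r$ nodes, for all $r\le N$. If $c_z<1$, then whp every node is reachable by $z$-edges from at most $N^\xi$ nodes. Indeed, backward exploration is dominated by a Poisson branching process. Its size, divided by $C^r$ in the first case, has bounded moments of all orders.

## 3. LEARNING FROM EXAMPLES

We first give an algorithm that chooses one sample for all goal queries (Section 3.1). We then bound its error (Section 3.2).

### 3.1 Learning algorithm

Let $T=\lceil(\log\log N)^2\rceil$. The *core* of $G$ is the largest set $W$ such that, for every $\nu\in W$ and $u\in\Sigma^{T+1}$, some walk from $\nu$ spells $u$ and ends in $W$. It can be computed in polynomial time by repeatedly deleting nodes that violate the condition. Every word is a path of every core node, and adding edges only enlarges the core.

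A *probe* for a word $u$ is the start of a walk spelling $u$ on which every node but the last has exactly one outgoing edge. The probe is *closed* if the last node has no outgoing edge, and *open* if the last node is in the core. The paths of a closed probe are the prefixes of $u$. An open probe also has all words of $u\Sigma^*$.

**Algorithm 1** – $learner(G,k)$.

**Input:** graph $G$, length $k\ge1$
**Output:** a path query

1. $K:=\emptyset$
2. **for** each word $u$ with $|u|\le k$ **do**
3. &emsp; look for a probe for $u$, closed if $|u|<k$ and open if $|u|=k$
4. &emsp; **if** there is none, or the user labels it positive, **then** add $u$ to $K$
5. **return** the finite language $K$

The algorithm asks for at most $2|\Sigma|^k$ labels and runs in time $\mathrm{poly}(|G|,|\Sigma|^k)$.

For $U\subseteq\Sigma^k$, let $D(U)$ be the set of *doubtful* nodes. These are the nodes that have a path in $U$, but no walk into the core spelling a prefix of a word of $U$.

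**Lemma 3.1** *We always have $q(G)\subseteq K(G)$. If all required closed probes exist, every misclassified node has a path in $U=K\cap\Sigma^k$. If all required open probes exist too, every misclassified node is in $D(U)$.*

PROOF. Let $w\in q$. If $|w|<k$ then $w\in K$, and otherwise the prefix of $w$ of length $k$ is in $K$. This proves the inclusion.

A node that has all the paths of a positive probe is positive. This applies to a node with a path in $K\setminus U$, using a closed probe. It also applies to a node that reaches the core by a prefix of some $u\in U$, using the open probe for $u$. ▫

### 3.2 Learnability results

Call a model *saturated* if there are a constant $\alpha>0$ and disjoint sets $Q,R$ of at least $\alpha N$ nodes each, such that:

- all means are at least $\alpha/N$;
- all means between nodes of $Q$ are at least $(1+\alpha)/|Q|$;
- every node of $R$ has expected out-degree at most $1/\alpha$.

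The homogeneous model with $c>1$ is saturated: take $R$ small and $Q$ its complement. So is the scale-free model. Take $Q=\{u\le\zeta N\}$ and $R=\{u>N/2\}$. Means within $Q$ are at least $c\,\zeta^{-2/(\tau-1)}/N$, which exceeds $2/|Q|$ for small $\zeta$ because $\tau<3$. Expected degrees in $R$ are bounded because $\tau>2$.

**Lemma 3.2** *In a saturated model, whp the subgraph induced by $Q$ has a core of at least $\beta N$ nodes, for a constant $\beta>0$.*

**Lemma 3.3** *In a saturated model there is $\delta>0$ such that whp every word of length at most $\delta\log N$ has a closed and an open probe. For closed probes, the same holds in every homogeneous model.*

The next lemma explains why the size of the goal is irrelevant. Call a node *$k$-regular* if every walk of length $k$ from it is simple, and every node on such a walk is reachable within $k$ steps from at most $N^{0.1}$ nodes.

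**Lemma 3.4** *In a saturated model there is $\rho<1$ such that the following holds whp. For all $k\ge1$ with $|\Sigma|^k\le N^{0.1}$ and all $U\subseteq\Sigma^k$, at most $\rho^kN+N^{0.7}$ nodes of $D(U)$ are $k$-regular.*

PROOF. Split $G=G_1\cup G_2$, where all means of $G_2$ equal $\alpha/(2N)$. The model of $G_1$ is saturated with constant $\alpha/2$, so whp its core $W_1$ has at least $\beta N$ nodes.

Call an edge of $G_2$ an *exit* if it ends in $W_1$. Condition on $G_1$ and on the other edges of $G_2$, and let $G'$ be their union. For each pair $(x,a)$, consider the event that $x$ has no exit with symbol $a$. These events are independent, and each has probability at most $\rho=e^{-\alpha\beta/2}$.

Fix $k$ and $U$. Let $Y$ be the set of nodes that, in $G'$, are $k$-regular and have a path in $U$. For each $\nu\in Y$, fix a walk of $G'$ that witnesses this path. Its edges give $k$ distinct pairs (origin, symbol). Let $X$ count the nodes of $Y$ for which none of these pairs has an exit. Then $\mathbb EX\le\rho^kN$.

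Suppose $\nu\in D(U)$ is $k$-regular in $G$. A walk from $\nu$ spelling a word of $U$ cannot use an exit, so $\nu\in Y$. No pair on its fixed walk has an exit either, because $\nu$ is doubtful. Hence $X$ counts $\nu$.

One pair affects $X$ by at most $N^{0.1}$. McDiarmid's inequality gives

$$\Pr[X>\rho^kN+N^{0.7}]\le\exp(-2N^{0.2}/|\Sigma|).$$

There are $O(\log N)$ choices of $k$ and at most $2^{N^{0.1}}$ choices of $U$ for each. A union bound concludes. ▫

In the following theorem, the maxima range over all path queries, of any size, chosen after the graph.

**Theorem 3.5** *Consider the homogeneous model with $C<1$ or $c>1$. There are $\rho<1$ and $\delta,\delta'>0$ such that:*

1. *For $1\le k\le\delta\log N$, Algorithm 1 satisfies $\mathbb E[\max_q \mathrm{error}]=O(\rho^k)$.*
2. *Some polynomial-time strategy always returns exactly $q(G)$, and satisfies $\mathbb E[\max_q \mathrm{labels}]=O(N^{1-\delta'})$.*

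*In the scale-free model, with any densities, there is $\rho<1$ such that Algorithm 1 satisfies $\mathbb E[\max_q\mathrm{error}]\le\rho^k+o(1)$ for every fixed $k$.*

PROOF. In the homogeneous model, the expected number of walks of length $t$ whose last node is their first repeated one is at most $tC^t$.

Suppose $C<1$. The expected number of nodes with a walk of length $k$ is at most $NC^k+\sum_t tC^t=NC^k+O(1)$. Lemmas 3.1 and 3.3 give (1) for small enough $\delta$.

Suppose $c>1$. For small $\delta$, Fact 4 shows that whp the only irregular nodes are those with a non-simple walk of length $k$. Their expected number is at most $\sum_{t\le k}tC^t=O(N^{0.2})$. Lemmas 3.1, 3.3, and 3.4 bound the expected maximal error by $\rho^k+O(N^{-\delta_0})$ for some $\delta_0>0$. Decreasing $\delta$ gives (1).

For (2), run the algorithm with $k=\lfloor\delta\log N\rfloor$, where $\delta$ also ensures $|\Sigma|^k\le N^{0.1}$. If $C<1$, ask next for the labels of all nodes with a walk of length $k$. If $c>1$, ask for those of $D(K\cap\Sigma^k)$. If a probe promised by Lemma 3.3 is missing, ask for all labels. The result is exact by Lemma 3.1, and the estimates above bound the number of labels.

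Finally, the undirected multigraph underlying the scale-free model converges locally to a tree with finite generations [16, 19]. For fixed $k$, the ball of radius $2k$ around a random node is therefore, with probability $1-o(1)$, a tree with at most $N^{0.1}$ nodes. Such a node is $k$-regular, and the same three lemmas apply. ▫

Taking $k=O(\log(1/\epsilon))$ gives error $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ labels.

## 4. LEARNING FROM INTERACTIONS

Throughout this section the model is homogeneous with $c<1<C$. We first bound the number of labels needed for exact answers (Section 4.1). We then isolate independent words inside the graph (Section 4.2) and use them to prove computational hardness (Section 4.3).

### 4.1 Patterns and exact answers

Fix a symbol $z$ with $c_z=c$ and another symbol $y$. A *pattern* is a word over $\Sigma\cup\{\diamond\}$, where the *wildcard* $\diamond$ matches every symbol. A walk *follows* a pattern if the word it spells matches the pattern.

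The *weight* $\mu$ of patterns is multiplicative, with $\mu(a)=c_a$ and $\mu(\diamond)=C$. A pattern, which may depend on $N$, is *tame* if its length is $\tilde O(1)$ and all its contiguous factors have weight $O(1)$.

The *balanced pattern* $\Pi_j$ is built from left to right. Append $\diamond$ when the current weight is at most 1, append $z$ otherwise, and stop after $j$ wildcards. All prefixes have weight in $[c,C]$. Hence $\Pi_j$ has length $O(j)$ and its factors have weight at most $C/c$. This construction uses both $c<1$ and $C>1$.

**Lemma 4.1** *Let $\pi$ be tame. Add to $G$ a fixed graph $H$ on $\tilde O(1)$ of its nodes, and let $x$ be a node of $H$. The probability that some walk from $x$ follows $\pi$ and begins with an edge outside $H$ is at most $\mu(\pi)+\tilde O(1/N)$. The same holds for walks that end at $x$ with an edge outside $H$.*

**Lemma 4.2** *Let $\pi=\diamond^d\pi'$, with $\pi'$ tame and $C^d\le N^{0.9}$. Let $Z$ count the simple walks from a fixed node that follow $\pi$. Then*

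$$\mathbb EZ=(1-o(1))\mu(\pi),\qquad \mathbb EZ^2\le(\sigma(\pi)+o(1))\,\mathbb EZ,$$

*where $\sigma(\pi)$ is the total weight of the suffixes of $\pi$, including the empty one.*

**Theorem 4.3** *Every strategy that always returns exactly $q(G)$ satisfies $\mathbb E[\max_q\mathrm{labels}]\ge N/(\log N)^{O(1)}$.*

PROOF. Since every $c_a$ is less than $C$, we can choose $j=O(\log N)$ so that every word matching $\Pi_j$ has weight at most $1/N$. These words are uniformly tame.

Add to $G$ a simple walk $P$ spelling such a word $u$. By Lemma 4.1, with $H=P\cup\{x\}$, each node $x$ outside $P$ has the path $u$ with probability $\tilde O(1/N)$. Thus, for some $B=\tilde O(1)$, with probability at least $1/2$ at most $B$ nodes have the path $u$. Call $P$ *rare* in that case.

Let $Z'$ count the rare simple walks from a fixed node that follow $\Pi_j$. Mecke's formula and Lemma 4.2 give $\mathbb EZ'=\Omega(1)$ and $\mathbb E(Z')^2=O(\log N)$. Hence $\Pr[Z'>0]=\Omega(1/\log N)$.

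For every node $\nu$ with a rare walk, fix the word $u_\nu$ of one such walk. Among these nodes, draw an arc from $\nu$ to every other node that has the path $u_\nu$. Out-degrees are at most $B$, so some independent set $I$ contains a fraction $1/(2B+1)$ of them. Thus $\mathbb E|I|\ge N/(\log N)^{O(1)}$.

For $J\subseteq I$, the query $\{u_\nu:\nu\in J\}$ selects exactly $J$ within $I$. Distinguishing these $2^{|I|}$ answers takes at least $|I|$ labels. ▫

### 4.2 Isolated walks

The goals in Theorem 4.3 are large. For goals of size $n$, Occam's razor [4] achieves any constant error with $O(n\log n)$ random labels on every graph, given unlimited time. We now build the structure that defeats efficient strategies.

Fix $0<\theta<1/3$ and $j=\tilde O(1)$. Put $\gamma=1/3+\theta/4$, and let $\ell$ be least with $c^\ell\le N^{-\gamma}$. Define

$$\Gamma=z^\ell\cdot y\,\Pi_j\,y\cdot z^\ell .$$

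We call the two blocks $z^\ell$ the *guards*. The pattern $\Gamma$ is tame and has weight $\Theta(N^{-2\gamma})$. Every factor that contains a whole guard has weight $O(N^{-\gamma})$.

A *$\Gamma$-walk* is a walk that follows $\Gamma$. Its *middle* is the sequence of edges between its guards. An edge is *free* if it occupies a wildcard position in some middle.

**Lemma 4.4** *Whp the following statements hold.*

1. *Every $\Gamma$-walk is simple.*
2. *Distinct middles share no edge.*
3. *Changing the symbols of the free edges in any way leaves the set of middles unchanged.*

PROOF. For (1), first consider a non-simple $\Gamma$-walk whose first guard is simple. Cut it at its first repeated node, after $t>\ell$ steps. The expected number of such initial parts is at most $\sum_{t\le|\Gamma|} t\cdot O(N^{-\gamma})=\tilde O(N^{-\gamma})$.

If instead the first guard is not simple, read it backward from its end $x$ until a node repeats. This gives a graph $H$ with $t\le\ell$ nodes and $t$ edges, all with symbol $z$. The expected number of pairs $(H,x)$ is at most $\sum_t tc^t=O(1)$. The rest of the walk leaves $x$ by a $y$-edge, which is outside $H$, and contains the second guard. By Lemma 4.1 this has probability $O(N^{-\gamma})$. So (1) holds whp.

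A *forward fork* of a simple $\Gamma$-walk $P$ is a walk that:

- starts at a node of $P$ with an edge outside $P$, and
- follows $\pi_1\pi_2$, where $\pi_1$ is a possibly empty factor of $\Gamma$ and $\pi_2$ is a suffix of $\Gamma$ containing the second guard.

*Backward forks* are defined by reversing directions. There are $\tilde O(1)$ choices of node and pattern, and each pattern is tame with weight $O(N^{-\gamma})$. By Lemma 4.1, the expected number of simple $\Gamma$-walks that have a fork is at most

$$N\mu(\Gamma)\cdot\tilde O(N^{-\gamma})=\tilde O(N^{1-3\gamma})=\tilde O(N^{-3\theta/4}).$$

From now on assume (1) and that there are no forks. The remaining argument is deterministic.

Let $P,P'$ be $\Gamma$-walks such that $P'$ contains an edge $e$ of the middle of $P$. Let $S$ be the maximal stretch of $P'$ around $e$ that runs along $P$. If $S$ ends before the second $y$-position of $P'$, then the rest of $P'$ is a forward fork. Its first edge is outside $P$ because $P$ is simple and $S$ is maximal. Symmetrically, $S$ cannot start after the first $y$-position.

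So $S$ contains both $y$-positions of $P'$. These two edges cannot lie in the guards of $P$, and the two middles have the same length. The middles therefore coincide. This proves (2). With (1), it also shows that a free edge occurs in a $\Gamma$-walk only at a wildcard position. Hence changing free symbols destroys no $\Gamma$-walk.

It remains to show that no middle is created. Let $P'$ be a $\Gamma$-walk after the change. If it has no free edge, it was a $\Gamma$-walk before. Otherwise it contains a free edge of an original $\Gamma$-walk $P$. Define $S$ around this edge as above. If $S$ contains both $y$-positions of $P'$, the middles coincide again, since the guards of $P$ are unchanged.

If not, by symmetry $S$ ends before the second $y$-position. Consider the rest of $P'$ after $S$. If it contains no free edge, it is a fork in the original graph. Otherwise let $e'$ be its first free edge, lying in the middle of an original $\Gamma$-walk $P''$. Follow the rest of $P'$ until just before $e'$, and then follow $P''$ from $e'$ to its end. In the original graph this is a forward fork of $P$. Both cases are excluded, which proves (3). ▫

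Middles are rare, so we now spread their influence. Let $d$ be least with $C^d\mu(\Gamma)\ge1$, and put $\pi=\diamond^d\Gamma$. Then $1\le\mu(\pi)\le C$ and $C^d=\Theta(N^{2\gamma})=O(N^{5/6})$. Let $M(\nu)$ be the set of middles of the walks from $\nu$ that follow $\pi$.

**Lemma 4.5** *There are constants $h$ and $p>0$, depending only on the densities, such that for large $N$ the expected number of nodes with $1\le|M(\nu)|\le h$ is at least $pN$. Moreover, whp every middle belongs to $M(\nu)$ for at most $\Delta=O(N^{2/3+3\theta/4})$ nodes $\nu$.*

PROOF. The suffixes of $\pi$ that start within $\diamond^d$ have total weight at most $\sum_{t\ge0}C^{1-t}$. Those contained in the second guard contribute at most $\sum_{t\ge0}c^t$. All others together contribute $\tilde O(N^{-\gamma})$. So $\sigma(\pi)$ is bounded in terms of the densities.

Let $Z$ count the simple walks from $\nu$ that follow $\pi$. Lemma 4.2 gives $\Pr[Z\ge1]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge3p$ for a constant $p>0$. Markov's inequality gives $\Pr[Z>h]\le p$ for $h=\lceil C/p\rceil$.

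It now suffices to show that whp only $o(N)$ nodes start a non-simple walk following $\pi$. By Lemma 4.4, we may assume that its $\Gamma$-part is simple. Read the walk backward until a node repeats, $i\le d$ steps before that part. The expected number of such final parts is at most $\sum_{i\le d}|\pi|\,C^i\mu(\Gamma)=\tilde O(1)$, so whp there are at most $N^{0.05}$. By Fact 4, each repeated node is reachable within $d$ steps from at most $N^{0.05}C^d$ nodes. The total is $o(N)$.

For the last claim, use Fact 4 with $\xi=\theta/8$. A middle has at most $N^\xi$ possible starts for its first guard. Each is reachable within $d$ steps from at most $N^\xi C^d$ nodes. ▫

### 4.3 Hardness results

We allow richer feedback than labels. In one *interaction*, a strategy may do any of the following:

- ask for the label of a node;
- ask whether a given walk of $G$ spells a word of the goal;
- propose a set of nodes and receive the least misclassified node, if there is one.

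Suppose that each middle carries a bit. Declare a walk accepted if it follows $\pi$ and its middle carries 1. Declare a node positive if it starts an accepted walk. This determines the replies to all interactions. Put $\eta=p\,2^{-h}/3$.

**Lemma 4.6** *If the bits are independent and uniform, every strategy with at most $N^{1/3-\theta}$ interactions has expected error at least $3\eta-o(1)$.*

PROOF. Fix the coins of the strategy and a graph that satisfies the last claim of Lemma 4.5. Each interaction has at most $N+1$ possible replies, so there are at most $(N+1)^{N^{1/3-\theta}}$ possible outputs.

Let $Y$ be the set of nodes with $1\le|M(\nu)|\le h$. Each of them takes either label with probability at least $2^{-h}$. A fixed output therefore misclassifies at least $2^{-h}|Y|$ nodes of $Y$ in expectation.

The $i$-th bit affects $r_i\le\Delta$ nodes of $Y$, and $\sum r_i\le hN$. By McDiarmid's inequality, the number of errors on $Y$ falls below its mean by $N/\log N$ with probability at most

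$$\exp\!\left(-\frac{2N}{h\Delta\log^2N}\right)=\exp\!\left(-\Omega\!\left(N^{1/3-3\theta/4}/\log^2N\right)\right).$$

A union bound covers all possible outputs. Averaging over the graph with Lemma 4.5 finishes the proof. ▫

A small query cannot store independent bits, so we replace them by pseudorandom ones.

**Definition 4.7** *A* weak pseudorandom family of size $s(N)$ *gives, for each $N$, a random function $f:\{0,1\}^m\to\{0,1\}$, where $m=\tilde O(1)$ is efficiently computable from $N$, such that:*

1. *$f$ is always computed by a DFA with at most $s(N)$ states;*
2. *no randomized polynomial-time algorithm distinguishes, with advantage tending to 1, between $N^2$ pairs $(x_i,f(x_i))$ and $N^2$ pairs $(x_i,b_i)$. Here all $x_i$ and $b_i$ are independent and uniform.*

**Theorem 4.8** *Let $c<1<C$ and $0<\theta<1/3$, and suppose a weak pseudorandom family of size $s(N)$ exists. Consider any polynomial-time strategy with at most $N^{1/3-\theta}$ interactions. For infinitely many $N$, some goal of size $\tilde O(s(N))$, fixed before the graph is drawn, gives it expected error at least $\eta$. The constant $\eta>0$ depends only on the densities.*

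PROOF. *The goals.* Take $j=2B(m+\lceil\log N\rceil)$ for a large integer constant $B$. Group the wildcard positions of $\Pi_j$ into consecutive pairs. Following von Neumann [20], read an increasing pair of symbols as 0 and a decreasing pair as 1, and skip equal pairs. The first $m$ bits obtained, if there are that many, form the *content* of a middle.

Let $q_f$ consist of the words matching $\pi$ whose middle has a content $x$ with $f(x)=1$. A DFA for $q_f$ stores the position, one pending symbol, the number of bits read, and a state of the DFA for $f$. Its size is $\tilde O(s(N))$.

Suppose that for all large $N$ the strategy has expected error less than $\eta$ on every $q_f$. We build a distinguisher for pairs $(x_i,b_i)$ in which the $b_i$ are either the values $f(x_i)$ or random bits.

*One trial.* Draw $G$; efficient sampling to total variation $o(1)$ is enough. List its middles by a search in the product of $G$ with $\Gamma$, and number them in an order that ignores symbols. Abort if there are more than $N$, if they are not simple and edge-disjoint, or if one has no content.

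Assign a fresh input pair $(x_i,b_i)$ to each middle. Swap symbols within its first $m$ unequal pairs so that its content becomes $x_i$. Call the result $G^*$, and abort if the set of middles has changed.

Run the strategy on $G^*$, replying according to the bits $b_i$. Record its error with respect to the node labels that these bits define. An aborted trial records 0. All of this takes polynomial time.

*The distribution of $G^*$.* Call a graph *stable* if its middles are simple and satisfy (2) and (3) of Lemma 4.4. Changing free symbols preserves both stability and the set of free edges. The stable graphs therefore split into classes, each consisting of all assignments of symbols to a fixed set of free edges. Conditioned on a class, these symbols are independent with law $(c_a/C)_{a\in\Sigma}$.

Whp $G$ is stable and has at most $N$ middles, since the expected number of simple $\Gamma$-walks is $O(N^{1-2\gamma})$. Within a class, each pair is unequal with constant probability. For large $B$, Chernoff's bound shows that each middle lacks a content with probability at most $N^{-2}$.

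Condition further on the unordered symbols of every pair. The orders of the unequal pairs are then independent fair bits. Replacing some of them by the uniform strings $x_i$ does not change their distribution. Hence the trial aborts with probability $o(1)$, and $G^*$ is within total variation $o(1)$ of the homogeneous model.

*Distinguishing.* If $b_i=f(x_i)$, the replies are exactly those for the goal $q_f$. For every fixed $f$, the expected record is then at most $\eta+o(1)$. If the $b_i$ are random, they are independent of $G^*$, and Lemma 4.6 makes the expected record at least $3\eta-o(1)$.

Perform $\lceil\log N\rceil$ trials on disjoint parts of the input. They are independent, given $f$ in the first case. By Hoeffding's inequality, comparing their average with $2\eta$ distinguishes the two cases with advantage $1-o(1)$. This is a contradiction. ▫

We apply the theorem under either of two assumptions.

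**Assumption L** (local pseudorandom generators [8, 11]). For every $t>1$ there are a constant $g$ and a predicate $\varphi:\{0,1\}^g\to\{0,1\}$ with the following property. Draw a secret uniform seed of $r$ bits, and $r^t$ public independent uniform $g$-tuples of distinct positions. No polynomial-time algorithm distinguishes the values of $\varphi$ on these tuples of seed bits from uniform bits with advantage above $1/3$.

**Assumption S.** For some $\zeta>0$, some random function on $\{0,1\}^m$, computed by DFAs of size $\mathrm{poly}(m)$, cannot be distinguished from a truly random function with advantage above $1/3$, using uniform examples and time $2^{m^\zeta}$. One candidate is the function of Boneh et al. [5] that depends only on an inner product modulo 6.

**Corollary 4.9** *The conclusion of Theorem 4.8 holds for goals of size at most $N^\theta$ under Assumption L, and for goals of size $(\log N)^{O(1)}$ under Assumption S.*

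PROOF. Under Assumption S, take $m=\lceil(\log N)^{2/\zeta}\rceil$.

Under Assumption L, take $r=\lceil N^{\theta/2}\rceil$ and $t=6/\theta$, which gives at least $N^3$ tuples. Fix $g$ disjoint blocks of seed positions, each of size $2^b$, where $b=\lfloor\log_2(r/g)\rfloor$. Keep the tuples whose $i$-th entry lies in the $i$-th block for every $i$. Each tuple is kept with probability at least $(2g)^{-g}$, so whp at least $N^2$ remain.

The kept tuples encode uniform strings of $m=gb$ bits. A DFA reads the $g$ addresses in turn, remembers the seed bits at the addresses already read, and applies $\varphi$. It has $O(r)$ states. This is a weak pseudorandom family of size $O(r)$, and $\tilde O(r)\le N^\theta$ for large $N$. ▫

**Corollary 4.10** *Suppose Assumption L holds, $c\ne1$, and $C\ne1$. Path queries are learnable with few labels on the homogeneous model if and only if $C<1$ or $c>1$.*

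PROOF. In the easy cases, use Theorem 3.5 with $k=O(\log(1/\epsilon))$. If this exceeds $\delta\log N$, then $N\le\mathrm{poly}(1/\epsilon)$, and we can ask for all labels.

If $c<1<C$, take $\epsilon=\eta/2$ and $n=N^\theta$. For small $\theta$, a fixed polynomial in $n$ and $\log N$ is eventually below $N^{1/3-\theta}$. Learnability would thus contradict Corollary 4.9. ▫

This hardness has a different source from the PSPACE-completeness of consistency [6]. Whp at most $|\Sigma|^dN=N^{O(1)}$ words matching $\pi$ occur in the graph, and they can be listed. For any sample labeled by $q_f$, those that are paths of no negative example form a consistent query. So fitting the examples is easy here, while predicting the unlabeled nodes is hard.

## 5. CONCLUSIONS AND FUTURE WORK

On homogeneous random databases, efficient learning with few labels is governed by two thresholds. The first is crossed when the graph as a whole has more than one edge per node, and the second when every symbol does. Outside the resulting window, short paths and a sample of constant size approximate all queries. Inside it, under Assumption L, no efficient strategy learns all queries with few labels.

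Several questions remain open. We have not treated the boundaries $c=1$ and $C=1$, or scale-free graphs with exponent at least 3. The exponent $1/3$ is where forks begin to appear in our construction, and we do not know whether it is optimal. Finally, our hard goals are artificial, so they do not conflict with the experiments of [6]. It would be useful to know which natural classes of queries remain learnable inside the hard window.

## APPENDIX

## A. OMITTED PROOFS

### Section 3

PROOF OF LEMMA 3.2. By monotonicity, we may assume that the graph on $Q$ is an independent union $G_1\cup G_2$, with means $b/|Q|$ and $\alpha/(2|Q|)$, where $b=1+\alpha/2$. Let $A$ be the set of nodes from which, in $G_1$, every word of length $T$ leads to at least $\log^2N$ distinct nodes.

Consider a branching process in which each individual has, for each symbol, an independent Poisson number of children with mean $b$. Let $Z_u$ count the descendants along the word $u$, and fix $1<\lambda<b$. For some $\kappa>0$, Chernoff's bound gives

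$$\Pr[Z_{ua}<\lambda Z_u\mid Z_u]\le e^{-\kappa Z_u}.$$

Choose a constant $m$ with $\sum_{t\ge1}|\Sigma|^{t+1}e^{-\kappa m\lambda^{t-1}}\le1/2$. With constant probability, $Z_a\ge m$ for all symbols $a$. Given this, with probability at least $1/2$ we have $Z_u\ge m\lambda^{|u|-1}$ for all nonempty $u$. For $|u|=T$ and large $N$, this exceeds $\log^2N$.

The first $T$ generations have expected size $N^{o(1)}$. Explorations of $G_1$ from two given nodes agree with two independent copies of the process unless a node is met twice. Stopping at $N^{0.3}$ individuals shows that the coupling fails with probability $O(N^{-1/4})$. Thus $\mathbb E|A|=\Omega(N)$ and $\mathrm{Var}|A|=O(N^{7/4})$. By Chebyshev's inequality, whp $|A|\ge\beta N$.

Condition on such a $G_1$, and take $\nu\in A$, $u\in\Sigma^T$, and $a\in\Sigma$. The probability that no $a$-edge of $G_2$ leads from the $u$-successors of $\nu$ into $A$ is $\exp(-\Omega(\log^2N))$. A union bound over the $N^{1+o(1)}$ triples shows that whp $A$ is contained in the core. ▫

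PROOF OF LEMMA 3.3. Reveal the graph induced by $Q$. Whp it has a core $W_0$ of at least $\beta N$ nodes, each of which is an open probe for the empty word.

A trial for $u$ starts at a node of $R$ whose outgoing edges have not been revealed. At each step, reveal the outgoing edges of the current node. Require that there is exactly one, that it carries the next symbol of $u$, and that it leads to an unrevealed node of $R$. For an open probe, the last edge must lead into $W_0$ instead. For a closed probe, additionally require that the last node has no outgoing edge.

While $o(N)$ nodes of $R$ have been revealed, each step succeeds with conditional probability at least a constant $p_0>0$. Choose $\delta$ with $p_0^{\delta\log N}\ge N^{-1/4}$. For $|u|\le\delta\log N$, the probability that $\lceil\sqrt N\rceil$ successive trials all fail is $\exp(-\Omega(N^{1/4}))$. A union bound over the polynomially many words concludes.

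For closed probes in an arbitrary homogeneous model, use the same trials with $R$ the set of all nodes. ▫

### Section 4

PROOF OF LEMMA 4.1. Follow the walk until it first returns to a node of $H$ or to one of its own earlier nodes. Up to and including that step, its edges are distinct and lie outside $H$.

The expected number of complete walks with no such return is at most $N^{|\pi|}\cdot\mu(\pi)/N^{|\pi|}=\mu(\pi)$. A first return at step $t$ leaves $N^{t-1}\cdot\tilde O(1)$ choices of nodes. By tameness, each contributes $O(N^{-t})$ in expectation. Summing over $t$ gives $\tilde O(1/N)$. The reversed statement follows by symmetry. ▫

PROOF OF LEMMA 4.2. Let $L=|\pi|=\tilde O(1)$. There are $(1-o(1))N^L$ sequences of distinct nodes, each contributing $\mu(\pi)/N^L$. This gives $\mathbb EZ$.

By Mecke's formula, it remains to add one such walk $P$ to $G$ and to bound the expected number of simple walks $P'$ from the same node that follow $\pi$. The walk $P'$ runs along $P$ for exactly $t$ initial steps, where $0\le t\le L$. Those that never meet $P$ again contribute at most the weight of the suffix after position $t$. These terms sum to $\sigma(\pi)$.

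Any other $P'$ arrives $r\ge1$ times at a node of $P$ by an edge outside $P$. Specify $t$ and, for each arrival, its time, its node, and the number of steps for which $P'$ then runs along $P$. There are at most $(L+1)^{3r+1}$ choices.

The edges of $P'$ outside $P$ outnumber its nodes outside $P$ by $r$. Their positions within $\diamond^d$ have combined weight at most $C^d$. Their other positions form at most $r+1$ factors of $\pi'$, each of weight at most a constant $\kappa\ge1$. These walks therefore contribute at most

$$\sum_{r\ge1}(L+1)^{3r+1}\,C^d\,\kappa^{r+1}N^{-r}=\tilde O(C^d/N)=o(1).$$

▫
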